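# Robust Estimation under Linear Mixed Models with Missing Responses: Ignorability and the Density Power Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Mixed Models (LMMs) are popular in longitudinal studies partly because their likelihood remains valid, with no model for the missingness, when responses are missing at random. We ask whether this property, ignorability, is compatible with robustness. The minimum density power divergence estimator (MDPDE) loses it for every $\alpha>0$. We determine all Mahalanobis-weighted estimating equations that keep it for groups of every size. They are exactly the mixtures of one family, in which a group of size $n_i$ at squared distance $d_i$ has weight $(1+\alpha)^{n_i/2}e^{-\alpha d_i/2}$. The resulting estimators are consistent, asymptotically normal and B-robust whenever a Jacobian is nonsingular. For sequential missingness with at most $p$ responses per group, we find the sharp threshold $\alpha_p\sim2/\sqrt p$ below which this always holds. Finally, we prove that no change of divergence can repair the MDPDE. Every smooth, nondegenerate loss that is a function of residuals and variance components, and is ignorable under dropout, has unbounded influence. Under a mild extra condition its contamination bias is at least of order $\sqrt\varepsilon$, against $\varepsilon$ for the new estimator.

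**Keywords:** Linear Mixed Models, Density Power Divergence, Missing at Random, Robustness.

## 1 Introduction

Longitudinal studies rarely end with complete records. Subjects miss visits or leave, often because of what was measured at earlier visits. Such responses are *missing at random* (MAR), and the likelihood of an LMM may then be used as though the observed pattern had been fixed in advance (Rubin, 1976). The Gaussian likelihood, however, offers no protection against outliers.

Saraceno, Ghosh, Basu and Agostinelli (2020) obtain such protection by minimizing the density power divergence (DPD) of Basu et al. (1998), in the form given by Ghosh and Basu (2013). Their theory allows unequal group sizes and treats them as constants. When the sizes differ because of dropout, they are functions of the responses. Does the estimator remain consistent in that case? If not, which robust estimators do?

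Robust methods for incomplete multivariate data include those of Little (1988), Cheng and Victoria-Feser (2002) and Danilov, Yohai and Zamar (2012). Frahm, Nordhausen and Oja (2020) show that M-estimators generally need the data to be missing *completely* at random. The minimum distance estimator of Chérief-Abdellatif and Näf (2025) is consistent under that assumption, with error bounds for departures from it. Under MAR, one can model the missingness (Cantoni and de Luna, 2020) or, for monotone patterns, fit successive robust regressions (Liu et al., 2022). We know of no characterization of the robust equations that need neither device, and of no earlier proof that minimizing a divergence conflicts with having both ignorability and bounded influence.

The present work supplies both. Density power weights, suitably normalized, turn out to be the extreme points of the ignorable Mahalanobis weights. The corresponding equations are robust, but they are not the stationarity conditions of an average loss, and we show that this cannot be avoided.

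Section 2 sets up the problem and shows that the MDPDE fails. Section 3 contains the characterization and the asymptotic and robustness properties of the new estimator. Section 4 gives the impossibility theorem, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 The MDPDE for incomplete groups

The $m$ planned responses of a group follow the model
$$Y\sim N_m(X\beta,V),\qquad V=\sum_{j=0}^r\tau_jU_j,\qquad U_0=I_m,\quad U_j=Z_jZ_j^\top,$$
with $\theta=(\beta,\tau)\in\mathbb R^k\times(0,\infty)^{r+1}$. Groups are independent and identically distributed. The design $(X,Z_1,\dots,Z_r)$ is observed and lies in a fixed bounded set. It may be random, with a law free of $\theta$, and we suppress it from the notation.

For $A\subseteq\{1,\dots,m\}$, a subscript $A$ denotes restriction to $A$, and $f_A(\cdot;\theta)$ is the density of $Y_A$. Put
$$e_A=Y_A-X_A\beta,\qquad d_A=e_A^\top V_A^{-1}e_A,$$
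$$Q_{Aj}=e_A^\top V_A^{-1}U_{jA}V_A^{-1}e_A,\qquad T_{Aj}=\mathrm{Tr}(V_A^{-1}U_{jA}).$$
The score $S_A(\theta)=\nabla\log f_A$ has components $X_A^\top V_A^{-1}e_A$ and $(Q_{Aj}-T_{Aj})/2$.

We observe a record $(R,Y_R)$, where $R$ is a random set. Three nested classes of mechanisms are considered.

- **MAR:** $P(R=A\mid Y=y)=\pi_A(y_A)$ for all $A$ and $y$, with $\pi$ free of $\theta$.
- **Sequential:** at each step the mechanism stops or selects a new response, using only the design, the values already seen and external randomization (Robins and Gill, 1997). This covers intermittent and outcome-dependent visits.
- **Dropout:** a sequential mechanism with $R=\{1,\dots,N\}$ and $N\ge1$. Here a subscript $t$ stands for $\{1,\dots,t\}$.

Under MAR the record has density $\pi_A(y_A)f_A(y_A;\theta)$, and we call its law $P_\theta$. An integrable estimating function $\psi=(\psi_A)$ is *ignorable* for a class of mechanisms if $E_\theta\psi_R(Y_R;\theta)=0$ for every mechanism in the class. The following lemma is standard in substance; see Godambe (1985) and Heyde and Morton (1996) for the two ideas.

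**Lemma 1.** *(i) If $\psi_A=E_\theta[h(Y)\mid Y_A]$ for all $A$, and $E_\theta h=0$, then $\psi$ is ignorable under MAR.*

*(ii) $\psi$ is ignorable under dropout if and only if $\psi_1,\dots,\psi_m$ is a mean-zero martingale with respect to $Y_1,\dots,Y_m$.*

Up to a positive factor, the MDPDE minimizes the sum over groups of
$$\eta_R\left\{\alpha(1+\alpha)^{-|R|/2-1}-e^{-\alpha d_R/2}\right\},\qquad \eta_A=(2\pi)^{-|A|\alpha/2}|V_A|^{-\alpha/2}.\tag{1}$$

**Proposition 1.** *For every design with $m\ge2$, every $\theta$ and every $\alpha>0$, there is a dropout mechanism under which no sequence of roots of the MDPDE equations is consistent.*

## 3 Ignorable estimating equations for Linear Mixed Models

Many robust procedures for LMMs use estimating functions of the form
$$\psi_A^\beta=a_{|A|}(d_A)\,X_A^\top V_A^{-1}e_A,\qquad \psi_A^{\tau_j}=\tfrac12\left\{b_{|A|}(d_A)Q_{Aj}-c_{|A|}(d_A)T_{Aj}\right\}.\tag{2}$$
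We take $a_t,b_t,c_t$, $t\ge1$, to be bounded continuous functions on $[0,\infty)$, with $a_t,b_t\ge0$. One member of this class is, for $\alpha\ge0$,
$$\psi^\alpha_A=w^\alpha_{|A|}(d_A)\begin{pmatrix}X_A^\top V_A^{-1}e_A\\ \tfrac12\{(1+\alpha)Q_{Aj}-T_{Aj}\}_{j=0}^r\end{pmatrix},\qquad w_t^\alpha(d)=(1+\alpha)^{t/2}e^{-\alpha d/2}.\tag{3}$$
Writing $\tilde\theta=(\beta,\tau/(1+\alpha))$, direct calculation gives
$$w^\alpha_{|A|}(d_A)=\frac{f_A(Y_A;\tilde\theta)}{f_A(Y_A;\theta)},\qquad \psi^\alpha_A=\frac{w^\alpha_{|A|}(d_A)}{1+\alpha}\,S_A(\tilde\theta).\tag{4}$$
Thus the weight is a likelihood ratio, from which the mechanism cancels.

For complete balanced data, (3) is the weighted likelihood equation of Windham (1995); see also Fujisawa and Eguchi (2008). There the factor $(1+\alpha)^{t/2}$ is an irrelevant constant. With incomplete data it is forced.

**Theorem 1.** *For estimating functions of the form (2), the following are equivalent.*

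*(i) At some parameter value of the random intercept model $X=Z_1=\mathbf 1_m$, $r=1$, the function $\psi$ is ignorable under dropout for every $m$.*

*(ii) In every LMM and at every $\theta$, the function $\psi$ is ignorable under MAR.*

*(iii) There are measures $\mu,\nu$ on $[0,\infty)$, with all moments finite, such that*
$$\psi^\beta=\int(\psi^\alpha)^\beta\,\mu(d\alpha),\qquad \psi^\tau=\int(\psi^\alpha)^\tau\,\nu(d\alpha).$$

A nonzero ignorable weight $a_t$ is therefore a Laplace transform, so it is analytic and strictly positive on $(0,\infty)$. This rules out Huber weights, and also the compactly supported weights of S-estimators such as that of Copt and Victoria-Feser (2006), however they are rescaled with $t$. Student weights $(\mathrm{df}+t)/(\mathrm{df}+d)$ also fail at the Gaussian model, since their Laplace measures are not of the form $(1+\alpha)^{t/2}\mu(d\alpha)$.

From now on we study the extreme members $\psi^\alpha$.

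### 3.1 Asymptotic distribution

We use one condition on the design and the mechanism.

**(ID)** No nonzero $(\dot\beta,\dot\tau)$ satisfies both $X_R\dot\beta=0$ and $\sum_j\dot\tau_jU_{jR}=0$ almost surely.

The laws $P_\theta$ are mutually equivalent, so (ID) does not depend on $\theta$. Because the mean and covariance are linear in $\theta$, it is equivalent to identifiability. It is also equivalent to positive definiteness of the Fisher information $I(\theta)=E_\theta S_RS_R^\top$, since a score is a polynomial in $Y_A$ and cannot vanish on a set of positive measure without vanishing identically. No complete records are required.

Define
$$J_\alpha=-E_\theta\nabla\psi^\alpha_R,\qquad \Omega_\alpha=E_\theta\,\psi_R^\alpha\psi_R^{\alpha\top}.$$
Unbiasedness is useful only if $J_\alpha$ is invertible, and an unfavourable mechanism can destroy this. Put
$$g_1=0,\qquad g_p=\tfrac12\Big(g_{p-1}+\sqrt{g_{p-1}^2+1}\Big),\qquad \alpha_p=\sqrt2/g_p\quad(p\ge2).$$

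**Theorem 2.** *Let $p\ge2$.*

*(i) For any $\theta$ and any MAR mechanism satisfying (ID), the values $\alpha\ge0$ at which $J_\alpha$ is singular form a closed discrete set not containing $0$.*

*(ii) If $\alpha<\alpha_p$, then $J_\alpha$ is nonsingular in every LMM, at every $\theta$, and under every sequential mechanism satisfying (ID) and $|R|\le p$.*

*(iii) If $\alpha>\alpha_p$, there are an LMM, a value of $\theta$ and a sequential mechanism, satisfying (ID) and $|R|=p$, for which $J_\alpha$ is singular.*

*Moreover, $\alpha_p>2/\sqrt{p-1}$ and $\sqrt p\,\alpha_p\to2$.*

| $p$ | 2 | 3 | 4 | 5 | 6 | 10 | 12 |
|---|---|---|---|---|---|---|---|
| $\alpha_p$ | 2.83 | 1.75 | 1.35 | 1.13 | 0.99 | 0.71 | 0.64 |

Both values recommended by Saraceno et al., $\alpha^*=1/(p+1)$ and $\bar\alpha=2/p$, lie below $\alpha_p$ for every $p$.

To select a root we need a pilot estimator that is itself ignorable and resistant to outliers. The $\rho$-estimator of Baraud and Birgé (2018) is suitable, because it uses only likelihood ratios. Fix a compact parameter set $\Theta$ and put $\chi(x)=(\sqrt x-1)/(\sqrt x+1)$. For a law $P$ of the record, let $\bar\theta(P)$ minimize over $\Theta$ the function
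$$\Upsilon_P(\theta)=\sup_{\theta'\in\Theta}E_P\,\chi\big(f_R(Y_R;\theta')/f_R(Y_R;\theta)\big).$$
Let $T_\alpha(P)$ be a root of $E_P\psi^\alpha_R=0$ in $\Theta$ nearest to $\bar\theta(P)$, or $\bar\theta(P)$ itself if there is no root. The estimator is $\hat\theta_n=T_\alpha(P_n)$, where $P_n$ is the empirical law of the $n$ records. It makes no use of $\pi$.

**Theorem 3.** *Let $\alpha>0$ and let $\theta^\circ$ be interior to $\Theta$. Suppose that the mechanism is MAR, that (ID) holds, and that $J_\alpha$ is nonsingular at $\theta^\circ$.*

*(i) $\hat\theta_n\to\theta^\circ$ almost surely, and $\sqrt n(\hat\theta_n-\theta^\circ)$ is asymptotically $N(0,J_\alpha^{-1}\Omega_\alpha J_\alpha^{-\top})$.*

*(ii) Uniformly over all laws $G$ of the record,*
$$T_\alpha\big((1-\varepsilon)P_{\theta^\circ}+\varepsilon G\big)=\theta^\circ+\varepsilon J_\alpha^{-1}E_G\psi_R^\alpha+O(\varepsilon^2).$$
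*The expansion is also uniform over true values in a neighbourhood of $\theta^\circ$.*

### 3.2 Influence function

By Theorem 3(ii), the influence function at a record $(A,y_A)$ is $J_\alpha^{-1}\psi_A^\alpha(y_A;\theta^\circ)$. It is a polynomial times $e^{-\alpha d_A/2}$, so it is bounded and tends to zero for distant outliers. The maximum bias is
$$\varepsilon\,\sup_{A,\,y_A}\|J_\alpha^{-1}\psi_A^\alpha\|+O(\varepsilon^2),$$
where the supremum also runs over the bounded set of designs. Since $G$ is arbitrary, the contaminating groups may have any responses and any pattern of missingness, MAR or not.

### 3.3 A particular example

Take two visits, $X=I_2$ and a random intercept. Suppose that a subject leaves after the first visit exactly when $Y_1$ exceeds its true mean. One linear combination of the MDPDE equations for $\beta$ is
$$\sum_i\eta_{R_i}e^{-\alpha d_i/2}(Y_{i1}-\beta_1)=0.$$
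At the true parameter each term has expectation
$$\frac{\eta_1\sqrt{V_{11}}}{\sqrt{2\pi}\,(1+\alpha)}\,(1-q),\qquad q=(2\pi v)^{-\alpha/2}(1+\alpha)^{-1/2},$$
where $v=\mathrm{Var}(Y_2\mid Y_1)$.

The number $q$ is the average weight of a subject who stays, relative to the weight that subject would receive on leaving. For $\alpha=1/3$ and $\sqrt v=10$ it is $0.30$. If the same data are recorded in units a thousand times larger, it is $2.96$. So the equation is biased although $Y_1$ is never missing, and the sign of the bias depends on the units. For the weights (3), the corresponding ratio is exactly $1$.

The correction costs nothing for the fixed effects when the data are complete and $m=p$. By symmetry $J_\alpha$ and $\Omega_\alpha$ are then block diagonal. With $B=E\,X^\top V^{-1}X$, their $\beta$-blocks are $B/(1+\alpha)$ and $(1+\alpha)^p(1+2\alpha)^{-p/2-1}B$. The asymptotic covariance of $\sqrt n\,\hat\beta$ is therefore
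$$\frac{(1+\alpha)^{p+2}}{(1+2\alpha)^{p/2+1}}\,B^{-1},$$
which is that of the MDPDE.

## 4 Minimum divergence estimators under dropout

One might hope to regain ignorability by choosing another divergence. Consider any estimator minimizing
$$\sum_i\rho_{N_i}(Y_{i1}-\beta_1,\dots,Y_{iN_i}-\beta_{N_i};\tau)$$
in a model with one mean per visit, so that $X=I_m$ with $m\ge2$, and with fixed $Z_j$. The losses $\rho_1,\dots,\rho_m$ may be unrelated to one another, and need not be functions of Mahalanobis distances. This form includes (1), composite DPDs (Ghosh, Agostinelli and Basu, 2026), and kernel discrepancies with translation-invariant kernels. We assume the following.

- **(L1)** Each $\rho_t(e;\tau)$ is three times continuously differentiable. It and its derivatives up to order three grow at most polynomially in $e$, locally uniformly in $\tau$.
- **(L2)** The gradient $\nabla_\theta\rho$ is ignorable under dropout at every $\theta$.
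- **(L3)** With complete data, the expected loss has a positive definite Hessian at the true value $\theta^\circ$.
- **(L4)** At $\theta^\circ$, the last response is correlated with some earlier response.

**Theorem 4.** *Assume (L1)–(L4).*

*(i) The function $\nabla_\tau\rho_m(\cdot;\tau^\circ)$ is unbounded. Hence the influence function is unbounded under every dropout mechanism for which the Hessian is nonsingular, including the one with no dropout.*

*(ii) Suppose also that $\partial^2\rho_m/\partial e_m^2$ is bounded, uniformly for $\tau$ near $\tau^\circ$. Fix a dropout mechanism and a set $\Theta$ with $\theta^\circ$ in its interior. Then there is $c>0$ with the following property. For every small $\varepsilon$ there are $\theta$, with $\|\theta-\theta^\circ\|\le\sqrt\varepsilon$, and a law $G$, such that no minimizer over $\Theta$ of the expected loss under $(1-\varepsilon)P_\theta+\varepsilon G$ lies within $c\sqrt\varepsilon$ of $\theta$.*

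Within this setting, an estimator can have any two, but not all three, of the following properties.

| | minimizes an average loss | ignorable | bounded influence |
|---|---|---|---|
| Maximum likelihood | yes | yes | no |
| MDPDE | yes | no | yes |
| $T_\alpha$ | no | yes | yes |

The cause is leverage, familiar from regression (Martin, Yohai and Zamar, 1989) and autoregression (Künsch, 1984). Earlier responses act as covariates for later ones. The usual cure is to downweight extreme covariates, and our losses appear free to do so. The proof shows that ignorability forbids it: the conditional curvature of the loss must be the same after every history.

The order $\sqrt\varepsilon$ is sharp. Let $v_s$ and $z_s$ be the conditional variance and the standardized innovation of $Y_s$ given the earlier responses. The sum of conditional DPD losses,
$$\rho_t=\sum_{s\le t}v_s^{-\alpha/2}\left\{\alpha(1+\alpha)^{-3/2}-e^{-\alpha z_s^2/2}\right\},\tag{5}$$
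is ignorable under dropout. Under (ID) it has maximum bias $O(\sqrt\varepsilon)$ on compact $\Theta$; see SM–5.

## 5 Conclusions

The MDPDE is not valid under dropout at random, and no smooth equivariant loss restores validity while keeping bounded influence. The density power weights themselves survive. Once normalized as likelihood ratios, they generate all ignorable equations of the form (2). The tuning constants suggested for the MDPDE are safe for these equations under every sequential mechanism that identifies the model.

Several limits should be noted. Theorem 1 concerns rules defined for all group sizes; a rule tailored to one planned number of visits has more freedom. The examples in Theorem 2(iii) choose measurements adaptively, so the threshold for plain dropout may be larger than $\alpha_p$. The constants in Theorem 3 depend on the mechanism. We have not determined a breakdown point or studied finite-sample performance.

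## Supplementary Material

Throughout, $z$ denotes a standard normal variable.

### SM–1 Proofs of Lemma 1 and Proposition 1

*Lemma 1.* For (i),
$$E\psi_R=\sum_AE\big[\pi_A(Y_A)E(h\mid Y_A)\big]=E\Big[h\sum_A\pi_A(Y_A)\Big]=0.$$
The same calculation with $h=\psi_m$ gives sufficiency in (ii). For necessity, the mechanism $N\equiv t$ gives $E\psi_t=0$. The mechanism $N=t+1_B(Y_1,\dots,Y_t)$ then gives $E[(\psi_{t+1}-\psi_t)1_B]=0$ for every Borel set $B$. ∎

*Proposition 1.* Replace $\tau$ by $s\tau$ in (1) and differentiate at $s=1$. This gives $\alpha/2$ times
$$\zeta_t=\eta_t\left\{(t-d_t)e^{-\alpha d_t/2}-t\alpha(1+\alpha)^{-t/2-1}\right\}.$$
Since $d_2=d_1+z^2$, with $z$ independent of $Y_1$,
$$E[\zeta_2\mid Y_1]=\frac{\eta_2}{\sqrt{1+\alpha}}\left\{\Big(2-\frac1{1+\alpha}-d_1\Big)e^{-\alpha d_1/2}-2\alpha(1+\alpha)^{-3/2}\right\}.$$
Suppose this equals $\zeta_1$. The coefficient of $d_1e^{-\alpha d_1/2}$ then gives $\eta_1=\eta_2/\sqrt{1+\alpha}$, while the constant term gives $\eta_1=2\eta_2/\sqrt{1+\alpha}$. These are incompatible.

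By Lemma 1, $E\zeta_N\ne0$ for some dropout mechanism. The estimating function is bounded and continuous near $\theta$. By the uniform law of large numbers, some fixed neighbourhood of $\theta$ almost surely contains no root for large $n$. ∎

### SM–2 Proof of Theorem 1

By (4), $\psi_A^\alpha=(\nabla f_A)(\tilde\theta)/\{(1+\alpha)f_A(\theta)\}$. Integrating out the unobserved coordinates shows that $\psi^\alpha_A$ is the conditional expectation of the complete-data function, which has mean zero. Lemma 1(i) and Fubini's theorem give (iii)⇒(ii). The implication (ii)⇒(i) is trivial. Now assume (i).

**Step 1: a representation.** Define
$$\mathcal Eg(d)=E\,g(d+z^2),\qquad \mathcal E'g(d)=E\,z^2g(d+z^2).$$
Then $\mathcal Ew^\alpha_{t+1}=w_t^\alpha$ and $\mathcal E'w_{t+1}^\alpha=w_t^\alpha/(1+\alpha)$.

We claim that bounded continuous functions $a_t\ge0$ satisfying $a_t=\mathcal Ea_{t+1}$ for all $t\ge1$ have the form $\int w_t^\alpha\,\mu(d\alpha)$, with $\mu$ as in (iii).

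The measures with density $a_t(\|x\|^2)$ relative to $N(0,I_t)$ are consistent under marginalization, and have a common finite mass. If the mass is zero there is nothing to prove. Otherwise, after normalization, they are the marginals of an infinite random sequence.

We use the theorem of Schoenberg (1938), in the form of Kingman (1972): an infinite sequence whose finite-dimensional laws are spherically symmetric is distributed as $\sqrt s\,(z_1,z_2,\dots)$, where the $z_t$ are independent standard normal and $s\ge0$ is independent of them.

Absolute continuity gives $s>0$ almost surely. Putting $s=1/(1+\alpha)$, we obtain $a_t=\int w_t^\alpha\,d\mu$ almost everywhere, with $\mu$ a finite measure on $(-1,\infty)$. Mass on $(-1,0)$ would make $a_t$ unbounded as $d\to\infty$. Continuity and monotone convergence extend the identity to all $d\ge0$. Finally, $a_t(0)<\infty$ for all $t$ gives all moments.

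**Step 2: fixed effects.** Let $z_1,z_2,\dots$ be the standardized innovations of the random intercept model. There are constants $\xi_s$, with $\xi_1\neq0$, such that
$$d_t=\sum_{s\le t}z_s^2,\qquad M_t:=\mathbf 1^\top V_t^{-1}e_t=\sum_{s\le t}\xi_sz_s,\qquad T_t:=T_{t1}=\sum_{s\le t}\xi_s^2=\frac t{\tau_0+t\tau_1}.$$
Here $e_t$ is the vector of the first $t$ residuals. By symmetry of $z_{t+1}$, the martingale property of $a_t(d_t)M_t$ reads $(\mathcal Ea_{t+1}-a_t)(d_t)M_t=0$. Thus $a_t=\mathcal Ea_{t+1}$, and Step 1 gives the representation of $\psi^\beta$.

**Step 3: variance components.** By Lemma 1, both
$$2\psi_t^{\tau_1}=b_tM_t^2-c_tT_t\qquad\text{and}\qquad 2(\tau_0\psi_t^{\tau_0}+\tau_1\psi_t^{\tau_1})=b_td_t-tc_t$$
are martingales. Put $D_t=\mathcal E'b_{t+1}-\mathcal Ec_{t+1}$ and $H_t=\mathcal Ec_{t+1}-c_t$. The two martingale identities are
$$(\mathcal Eb_{t+1}-b_t)M_t^2+\xi_{t+1}^2D_t-T_tH_t=0,$$
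$$(\mathcal Eb_{t+1}-b_t)d_t+D_t-tH_t=0,$$
with all functions evaluated at $d_t$. By continuity they hold everywhere.

For $t\ge2$, $M_t^2$ is not constant on any sphere $d_t=d>0$. Hence $b_t=\mathcal Eb_{t+1}$, and the identities reduce to $\xi_{t+1}^2D_t=T_tH_t$ and $D_t=tH_t$. Since $T_t/t$ is strictly decreasing, $\xi_{t+1}^2=T_{t+1}-T_t<T_t/t$. Therefore $D_t=H_t=0$, and so $c_t=\mathcal E'b_{t+1}$.

Apply Step 1 to the sequence $\mathcal Eb_2,b_2,b_3,\dots$, and write its measure as $(1+\alpha)\nu(d\alpha)$. For $t\geq 2$ this gives
$$b_t=\int(1+\alpha)w_t^\alpha\,d\nu,\qquad c_t=\int w_t^\alpha\,d\nu.$$
For $t=1$, in any LMM, $\psi^\tau$ involves $b_1$ and $c_1$ only through $b_1(d)d-c_1(d)$. The second martingale identifies this function as $\int w_1^\alpha(d)\{(1+\alpha)d-1\}\,d\nu$, as required. ∎

### SM–3 Proof of Theorem 2

Differentiating the identity $E_\theta\psi_R^\alpha(\theta)=0$ gives $J_\alpha=E_\theta[\psi_R^\alpha S_R(\theta)^\top]$.

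**Part (i).** This integral is holomorphic in $\alpha$ on $\mathrm{Re}\,\alpha>-1$, and $J_0=I(\theta)$ is nonsingular. So the zeros of $\det J_\alpha$ are isolated.

**A factorization.** Let $\tilde S=S_R(\tilde\theta)$. Let $\tilde\ell$ be the gradient of $\frac12\log|V_R|$ at $\tilde\theta$; its $\beta$-components are zero. The formulas for the score give
$$S_R(\theta)=\Lambda(\tilde S-\alpha\tilde\ell),\qquad \Lambda=\mathrm{diag}\big((1+\alpha)^{-1}I_k,\ (1+\alpha)^{-2}I_{r+1}\big).$$
Changing measure by (4), we obtain
$$(1+\alpha)J_\alpha=W\Lambda,\qquad W=E_{\tilde\theta}\big[\tilde S(\tilde S-\alpha\tilde\ell)^\top\big].\tag{6}$$
In the rest of this section, expectations are taken under $\tilde\theta$.

**Part (ii).** Fix a direction $h\neq0$, and put $M=h^\top\tilde S$ and $L=h^\top\tilde\ell$. Let $\mathcal G_{s-1}$ contain the design, the first $s-1$ responses taken, and all choices of the mechanism up to and including step $s$.

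On $\{|R|\ge s\}$, the $s$-th response taken has, given $\mathcal G_{s-1}$, the usual Gaussian conditional law $N(m_s,v_s)$. This is because the choices depend only on values already seen. Let $z_s$ be its standardized innovation, let dots denote derivatives along $h$, and put $\lambda_s=\dot v_s/v_s$.

Factorizing $f_R$ and $|V_R|$ in the realized order gives
$$M=\sum_{s\le p}\Delta_s,\qquad \Delta_s=\frac{\dot m_s}{\sqrt{v_s}}z_s+\frac{\lambda_s}2(z_s^2-1),\qquad L=\frac12\sum_{s\le p}\lambda_s,$$
where $\Delta_s=\lambda_s=0$ after stopping. The $\Delta_s$ are martingale differences, and $\lambda_s$ is $\mathcal G_{s-1}$-measurable.

Put $M_s=\Delta_1+\dots+\Delta_s$, $i_s=E\Delta_s^2$ and $I_s=EM_s^2=i_1+\dots+i_s$. Then $E\lambda_s^2\le2i_s$, and the Cauchy–Schwarz inequality yields
$$E[ML]=\frac12\sum_{s=2}^pE[\lambda_sM_{s-1}]\le\frac1{\sqrt2}\sum_{s=2}^p\sqrt{i_sI_{s-1}}.\tag{7}$$

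The last sum is at most $g_pI_p$. Indeed, by induction it is at most $g_{p-1}I_{p-1}+\sqrt{i_pI_{p-1}}$. This is the quadratic form of
$$\begin{pmatrix}g_{p-1}&1/2\\1/2&0\end{pmatrix}$$
at the vector $(\sqrt{I_{p-1}},\sqrt{i_p})$, and the largest eigenvalue of this matrix is $g_p$. The leading eigenvector has positive entries. So, again by induction, the bound $g_pI_p$ is attained by some strictly positive $i_1,\dots,i_p$.

It follows that
$$h^\top Wh=EM^2-\alpha E[ML]\ge(1-\alpha/\alpha_p)\,EM^2,$$
which is positive by (ID). By (6), $J_\alpha$ is nonsingular.

**Part (iii).** We first attain equality in (7) in an abstract scheme. Let $z_1,\dots,z_p$ be independent standard normal variables, and take the maximizing $i_s$ just found. Set $\lambda_1=\pm\sqrt{2i_1}$ according to an independent fair coin, and define
$$\lambda_s=k_sM_{s-1},\qquad k_s=\sqrt{2i_s/I_{s-1}},\qquad M_s=\tfrac12\sum_{l\le s}\lambda_l(z_l^2-1).$$
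Then $E[ML]/EM^2=1/\alpha_p>1/\alpha$.

Approximate each map $x\mapsto k_sx$, by truncating and rounding towards zero, with an odd function taking finitely many values. The resulting $\lambda_s$ converge pointwise and are dominated by a polynomial in the $|z_l|$. So the ratio still exceeds $1/\alpha$ for a fine enough approximation.

The scheme with the same $\lambda_1$ and $\lambda_s=0$ for $s\ge2$ has ratio zero. Randomizing between the two schemes with a suitable probability gives $EM^2=\alpha E[ML]$. Multiplying all $\lambda_s$ by a small constant preserves this equality, and places their values in a finite symmetric set $\mathcal A\subset(-1,1)$.

We now realize this scheme in an LMM. Take $X=\mathbf 1$, $r=1$ and $Z_1$ diagonal. For each $\lambda\in\mathcal A$, provide $p$ planned responses whose squared diagonal entry of $Z_1$ is $(1+\lambda)/(1-\lambda)$. Choose $\theta$ so that $\tilde\theta=(0,1,1)$, and put $h=(0,-1,1)$.

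The responses are independent, and one of type $\lambda$ has $\dot v/v=\lambda$. At step $s$, the mechanism takes an unused response of type $\lambda_s$, computed from the standardized values already seen. This mechanism is sequential. It satisfies (ID), because two different types occur at the first step.

It remains to check that $Wh=E[\tilde S(M-\alpha L)]$ vanishes. We test it against a basis.

- Along $h$ it vanishes by construction.
- Along $(0,1,1)$ the score is $\frac12\sum_s(z_s^2-1)$. Reversing the fair coin leaves this unchanged and changes the sign of $M-\alpha L$.
- Along $(1,0,0)$ the score is $\sum_s z_s/\sqrt{v_s}$. Reversing the signs of all $z_s$ changes its sign and leaves $M-\alpha L$ unchanged.

Thus $Wh=0$, and $J_\alpha$ is singular.

**Size of the threshold.** The recursion gives $g_p-g_{p-1}=1/(4g_p)$. Hence
$$g_p^2-g_{p-1}^2=\frac{g_p+g_{p-1}}{4g_p}\in[1/4,1/2).$$
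So $g_p\to\infty$ and these differences tend to $1/2$. Therefore $g_p^2<(p-1)/2$ and $g_p^2\sim p/2$. ∎

### SM–4 Proof of Theorem 3

Write $P^\circ=P_{\theta^\circ}$. Let $P$ denote either $P_n$, with $n\to\infty$, or $(1-\varepsilon)P^\circ+\varepsilon G$, with $\varepsilon\to0$. Convergence is almost sure in the first case and uniform in $G$ in the second.

**The pilot.** The function $\chi$ is bounded and strictly concave, with $\chi(1)=0$ and $\chi(1/x)=-\chi(x)$. Under MAR, $E_{P^\circ}[f_R(\theta)/f_R(\theta^\circ)]=1$. Jensen's inequality and (ID) give
$$E_{P^\circ}\chi\big(f_R(\theta)/f_R(\theta^\circ)\big)<0\qquad(\theta\ne\theta^\circ).$$
Hence $\Upsilon_{P^\circ}(\theta^\circ)=0$. Choosing $\theta'=\theta^\circ$ in the supremum shows that $\Upsilon_{P^\circ}(\theta)>0$ for every other $\theta$.

The function $\Upsilon_{P^\circ}$ is continuous, and $\Upsilon_P\to\Upsilon_{P^\circ}$ uniformly on $\Theta$. For $P_n$ this is the uniform law of large numbers on $\Theta^2$; under contamination the difference is at most $2\varepsilon$. Therefore $\bar\theta(P)\to\theta^\circ$.

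**The root.** The function $\psi^\alpha$ and its first two derivatives in $\theta$ are polynomials in $e_A$, with bounded coefficients, times $e^{-\alpha d_A/2}$. They are thus bounded uniformly on $\Theta$. So $\Psi_P(\theta)=E_P\psi_R^\alpha(\theta)$ converges to $\Psi_{P^\circ}$ uniformly, together with its first derivative. Also $\Psi_{P^\circ}(\theta^\circ)=0$ and $\nabla\Psi_{P^\circ}(\theta^\circ)=-J_\alpha$.

On a small fixed closed ball around $\theta^\circ$, the map $\theta\mapsto\theta+J_\alpha^{-1}\Psi_P(\theta)$ is eventually a contraction into the ball, with constant $1/2$. Its fixed point is the only root in the ball, and lies within $2\|J_\alpha^{-1}\Psi_P(\theta^\circ)\|$ of $\theta^\circ$. Since the pilot also tends to $\theta^\circ$, this root is eventually $T_\alpha(P)$.

A Taylor expansion and the central limit theorem give (i). Under contamination, $\Psi_P(\theta^\circ)=\varepsilon E_G\psi^\alpha_R$, and $\nabla\Psi_P=-J_\alpha+O(\varepsilon)$ within distance $O(\varepsilon)$ of $\theta^\circ$. This gives (ii). By continuity and compactness, all these bounds are uniform over true values in a small closed neighbourhood of $\theta^\circ$. ∎

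### SM–5 Proof of Theorem 4

In this section $e_j$ denotes the $j$-th residual, and $x=(e_1,\dots,e_{m-1})$. Given $x$, the last residual is $N(\phi(\tau)^\top x,v(\tau))$. The vector $\phi$ is homogeneous of degree $0$ in $\tau$, and $v$ is homogeneous of degree $1$. By (L4),
$$\dot\phi:=\partial\phi/\partial\tau_0=-V_{m-1}^{-1}\phi\ne0\qquad\text{at }\tau^\circ.$$

**Step 1: the conditional curvature is constant.** Define
$$F(x,s,\tau)=E\,\rho_m\big(x,s+\sqrt{v(\tau)}\,z;\tau\big),\qquad D(x,\tau)=F(x,\phi^\top x,\tau)-\rho_{m-1}(x;\tau).$$
Condition (L1) justifies differentiation under the expectation. By (L2) and Lemma 1, we have for all $x$ and $\tau$, at $s=\phi^\top x$,
$$F_s=0,\qquad F_x=\nabla_x\rho_{m-1},\qquad E[\nabla_\tau\rho_m\mid x]=\nabla_\tau\rho_{m-1}.\tag{8}$$
The first two identities give $\nabla_xD=0$, so $D$ depends only on $\tau$.

Gaussian integration by parts gives $F_\tau=E\nabla_\tau\rho_m+\frac12F_{ss}\nabla v$. With the first and third identities in (8), this yields
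$$\nabla_\tau D=\tfrac12F_{ss}(x,\phi^\top x,\tau)\,\nabla v.$$
The left side is free of $x$, and $\nabla v\ne0$ by homogeneity. Consequently
$$F_{ss}(x,\phi^\top x,\tau)=\kappa(\tau)\qquad\text{for all }x.\tag{9}$$
Averaging over $x$ shows that $\kappa:=\kappa(\tau^\circ)$ is the diagonal entry for $\beta_m$ of the complete-data Hessian. So $\kappa>0$ by (L3).

**Step 2: part (i).** Let
$$u=(1,0,\dots,0)^\top-\frac{\partial v/\partial\tau_0}{v}\,\tau^\circ .$$
By homogeneity, the derivative of $v$ along $u$ is zero and that of $\phi$ is $\dot\phi$. Differentiate the identity $F_s(x,\phi^\top x,\tau)=0$ along $u$, use (9), and integrate by parts. This gives
$$E\big[z\,(u^\top\nabla_\tau\rho_m)(x,\phi^\top x+\sqrt v\,z;\tau^\circ)\big]=-\kappa\sqrt v\;\dot\phi^\top x.$$
The right side is unbounded in $x$, so $\nabla_\tau\rho_m$ is unbounded. The influence function at a complete record is $\nabla_\theta\rho_m$ multiplied by a fixed nonsingular matrix, so it is unbounded too.

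**Step 3: a local expansion.** Fix $y^*\in\mathbb R^{m-1}$. Let $G_s$ be the law of a complete record whose first $m-1$ responses equal $y^*$ and whose last response is $N(s,v(\tau^\circ))$. Let $\Gamma(s,\theta)$ be the expected loss at $\theta$ under $G_s$. Put
$$\mu(\theta)=\beta_m+\phi(\tau)^\top(y^*-\beta_{<m}),\qquad \beta_{<m}=(\beta_1,\dots,\beta_{m-1}).$$

Since $\partial^2\rho_m/\partial e_m^2$ is bounded, one integration by parts bounds $\partial_s^3\Gamma$ uniformly in $y^*$ and $s$. The same holds for any variance near $v(\tau^\circ)$. By the heat equation, replacing $v(\tau^\circ)$ with $v(\tau)$ therefore changes $\partial_s\Gamma$ by $O(\|\tau-\tau^\circ\|)$. Now (8), (9) and Taylor's formula give
$$\partial_s\Gamma(s,\theta)=\kappa(\tau)\{s-\mu(\theta)\}+O\big(\{s-\mu(\theta)\}^2+\|\theta-\theta^\circ\|\big),\tag{10}$$
uniformly in $y^*$ and $s$, for $\theta$ near $\theta^\circ$.

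**Step 4: part (ii).** Let $h,\omega\in(0,1)$, and let $\delta>0$ be small. Obtain $\theta_\pm$ from $\theta^\circ$ by adding $\pm\delta$ to $\tau_0$. Set
$$y^*=\beta^\circ_{<m}+\frac{h\,\dot\phi}{\delta\|\dot\phi\|^2},\qquad s_\pm=\mu(\theta^\circ)\pm h.$$
Suppose that, for both signs, the expected loss under $(1-\varepsilon)P_{\theta_\pm}+\varepsilon G_{s_\mp}$ has a minimizer $\hat\theta_\pm$ within $\omega\delta$ of $\theta_\pm$.

Then $\mu(\hat\theta_\pm)=s_\pm+O(\omega h+\delta)$, with constants independent of $h,\omega,\delta$. Since $\kappa(\cdot)$ is continuously differentiable, (10) gives, for $s\in[s_-,s_+]$,
$$\partial_s\Gamma(s,\hat\theta_-)-\partial_s\Gamma(s,\hat\theta_+)=2\kappa h+O(\omega h+h^2+\delta).$$
Fix $h$ and $\omega$ so small that this is at least $\kappa h$ for all small $\delta$. Integrating over $[s_-,s_+]$, we obtain
$$\Delta:=\Gamma(s_+,\hat\theta_-)-\Gamma(s_-,\hat\theta_-)-\Gamma(s_+,\hat\theta_+)+\Gamma(s_-,\hat\theta_+)\ge2\kappa h^2.$$

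Let $\mathcal L_\pm$ be the expected loss under $P_{\theta_\pm}$. Compare each minimizer with the other in its own objective, and add the two inequalities:
$$\varepsilon\Delta\le(1-\varepsilon)\left\{\mathcal L_+(\hat\theta_-)-\mathcal L_+(\hat\theta_+)+\mathcal L_-(\hat\theta_+)-\mathcal L_-(\hat\theta_-)\right\}\le C\delta^2.$$
The last bound holds because $\mathcal L_\pm$ is stationary at $\theta_\pm$, by (L2), and has a locally bounded Hessian, by (L1).

Take $\delta=c'\sqrt\varepsilon$, with $c'\le1$ and $Cc'^2<2\kappa h^2$. The last two displays then contradict each other. So for at least one sign there is no minimizer within $\omega c'\sqrt\varepsilon$ of $\theta_\pm$. ∎

**Sharpness.** For the loss (5), the excess expected loss of $\theta'$ over the true $\theta$ is a positive multiple of a sum of expected DPDs. The $s$-th term compares the two conditional laws of $Y_s$ on the event $\{N\ge s\}$. The excess is therefore nonnegative under every dropout mechanism, which gives (L2).

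By (ID), the excess vanishes only at $\theta'=\theta$. Its Hessian there is positive definite, because a null direction would annihilate every conditional score. So the excess is at least $c\|\theta'-\theta\|^2$ on compact $\Theta$. The loss is bounded on $\Theta$, so contamination changes the objective by $O(\varepsilon)$. Every minimizer is thus within $O(\sqrt\varepsilon)$ of $\theta$. ∎
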